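# Upcrossing-rate dynamics for passive dendritic trees receiving uniform Gaussian or shot-noise synaptic drive

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-frequency response of the upcrossing rate is derived for passive neurons with a uniform membrane and uniformly distributed, filtered synaptic drive. Gowers and Richardson found a $1/\sqrt{i\omega}$ decay for an infinite cable with weak modulation and Gaussian voltage. Within the Gaussian model, this is extended to any morphology of finite input resistance and any depth of modulation. The response is governed by the input impedance at half the driving frequency, and every decay exponent in $(0,1]$ occurs. The Gaussian approximation is then removed for the infinite cable and for finite trees of cylinders, with the rate averaged over a smooth threshold distribution of any width. For Poisson conductance inputs of any amplitude, the response to excitation is proved to decay as $1/i\omega$. For small amplitudes, with thresholds on the scale of the voltage fluctuations, the crossover between the two laws is obtained in closed form. The $1/\sqrt{i\omega}$ law is the first term in the expansion of a bounded crossover function.

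## I. Introduction

The speed with which a neuronal population follows its input depends on both the shape of the cells and the statistics of their synaptic drive. Rice's level-crossing method [1] gives this response explicitly for isopotential neurons with Gaussian voltage [2]. For spatially extended cells there are results on stationary voltage statistics and firing rates [3–5], and on the effect of a dendritic load on spike initiation [6,7].

Gowers and Richardson [8] obtained the dynamic upcrossing rate of an infinite cable with distributed drive. Their main result is that its linear response decays as $1/\sqrt{i\omega}$, against $1/i\omega$ for an isopotential cell. They left open the effects of realistic geometry and of finite synaptic amplitude. Finite amplitudes are known to change the fast response of isopotential integrate-and-fire models [9–11], and stationary crossing rates of smooth shot noise have been studied [12]. These works do not treat distributed conductance inputs.

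Both questions are addressed here for a uniform passive membrane. We first solve the Gaussian model at high frequency for a general morphology, without linearising in the modulation. We then treat the underlying shot-noise model on cables and finite trees of cylinders, keeping the products of voltage and conductance fluctuations dropped in [8]. For the threshold-averaged rate we find the exact asymptote and, at small amplitude, the function joining it to the result of [8]. The first part uses a mode expansion, as in [3] and as suggested in [8]. The second uses the calculus of Poisson functionals [13,14].

## II. Model

Let $m$ be the membrane-capacitance measure of the neuron and $o$ the point at which the threshold is tested. The voltage obeys

$$\partial_tV=\alpha_\ell(E_\ell-V)+H_e(E_e-V)+H_i(E_i-V)+LV. \tag{1}$$

The axial-current operator $L\le0$ is self-adjoint on $L^2(m)$, with a symmetric heat kernel $p_t(x,y)$ of unit mass. The infinite cable of [8] has $L=D\partial_x^2$ and $m=dx$.

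In the *shot-noise model*, events $(x_j,t_j)$ of types $s=e,i$ form independent Poisson processes of intensity $\lambda_s^{-1}\alpha_s(t)\,m(dx)\,dt$, and

$$\tau_s\partial_tH_s=-H_s+\lambda_s\sum_j\delta_{x_j}(x)\,\delta(t-t_j). \tag{2}$$

Spatial delta functions are taken relative to $m$, and $\lambda_s$ is the synaptic amplitude.

The *Gaussian model* of [8] replaces the events by white noise of the same mean and variance and drops products of fluctuations. The mean $\langle V\rangle$ is then spatially uniform. It solves Eq. (1) with $H_s$ replaced by $\langle H_s\rangle$, where $\tau_s\partial_t\langle H_s\rangle=\alpha_s-\langle H_s\rangle$. The fluctuations obey

$$\partial_tv=\sum_s(E_s-\langle V\rangle)h_s-\mathcal Hv+Lv,\qquad \tau_s\partial_th_s=\sqrt{\alpha_s\lambda_s}\,\eta_s-h_s, \tag{3}$$

with $\mathcal H=\alpha_\ell+\langle H_e\rangle+\langle H_i\rangle$ and independent space-time white noises $\eta_s$.

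For constant rates $\bar\alpha_s$, put

$$1/\tau_v=\alpha_\ell+\bar\alpha_e+\bar\alpha_i,\qquad \bar V=\tau_v(\alpha_\ell E_\ell+\bar\alpha_eE_e+\bar\alpha_iE_i),\qquad \mathcal E_s=E_s-\bar V.$$

These rates, the amplitudes and the time constants are all positive, and $\mathcal E_s\ne0$. The Green's function and the input impedance at $o$ are

$$G_t=e^{-t/\tau_v}p_t,\qquad Z(q)=\int_0^\infty e^{-qt}G_t(o,o)\,dt. \tag{4}$$

For the Gaussian model the only further assumption is $0<Z(0)<\infty$, so branching, tapering and a lumped soma are allowed. Its rate $r(t)$ counts upcrossings of a fixed threshold $V_{\rm th}$.

For the shot-noise model the neuron is the infinite cable or a finite tree of uniform cylinders with sealed ends. Lengths are rescaled so that $L=D\partial_x^2$ on every branch. The density of $m$ is then constant on each branch. By rescaling $m$ and $\lambda_s$ together, the densities in the directions leaving $o$ are made to sum to 2, as on the cable. The threshold has a continuously differentiable, compactly supported density $\rho$ across the population. By the area formula, the mean upcrossing rate is

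$$r(t)=\big\langle\rho(V)\,\dot V_+\big\rangle, \tag{5}$$

where $V=V(o,t)$ and $x_+=\max(x,0)$.

## III. Steady-state properties

In the Gaussian model the steady-state variances $\sigma_0^2$ of $v(o,t)$ and $\sigma_1^2$ of $\dot v(o,t)$ depend on the morphology only through $Z$ (Appendix A):

$$\sigma_0^2=\sum_s\frac{\bar\alpha_s\lambda_s\mathcal E_s^2}{2}\big[Z(0)-Z(1/\tau_s)\big],\qquad \sigma_1^2=\sum_s\frac{\bar\alpha_s\lambda_s\mathcal E_s^2}{2\tau_s^2}Z(1/\tau_s). \tag{6}$$

The steady-state rate is $\bar r=(\sigma_1/2\pi\sigma_0)\exp[-(V_{\rm th}-\bar V)^2/2\sigma_0^2]$. On the infinite cable $Z(q)=1/(2\sqrt{D(q+1/\tau_v)})$, which gives the variances of [8]. The same Gaussian law describes $(V,\dot V)$ in the shot-noise model as the amplitudes tend to zero (Appendix B).

## IV. Firing-rate response

One presynaptic rate is now modulated, $\alpha_s(t)=\bar\alpha_s+\hat\alpha\cos\omega t$, where $s$ is either $e$ or $i$. The linear response $\hat r$ is defined by $r=\bar r+\mathrm{Re}(\hat re^{i\omega t})+o(\hat\alpha)$.

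**Theorem 1 (Gaussian model).** *Suppose $0<Z(0)<\infty$ and put $\Delta=\omega^{-1}|Z(i\omega/2)|+\omega^{-3/2}$. As $\omega\to\infty$,*

$$\frac{r(t)}{\bar r}=\left(1+\frac{\hat\alpha\lambda_s\mathcal E_s^2}{2\tau_s^2\sigma_1^2}\,\mathrm{Re}\big[Z(i\omega/2)e^{i\omega t}\big]\right)^{1/2}+\sqrt{\frac\pi2}\,\frac{\hat\alpha(E_s-V_{\rm th})}{\sigma_1\omega\tau_s}\sin\omega t+O(\hat\alpha\Delta), \tag{7}$$

*uniformly in $t$, in $0<\hat\alpha\le\bar\alpha_s$ and in bounded $V_{\rm th}$. In particular,*

$$\frac{\hat r}{\bar r}=\frac{\hat\alpha\lambda_s\mathcal E_s^2}{4\tau_s^2\sigma_1^2}Z(i\omega/2)+\sqrt{\frac\pi2}\,\frac{\hat\alpha(E_s-V_{\rm th})}{\sigma_1\,i\omega\tau_s}+O(\hat\alpha\Delta). \tag{8}$$

The proof is in Appendix A. Note that $\Delta=o(1/\omega)$. On the cable, and on every finite tree of cylinders, $Z(q)\sim1/(2\sqrt{Dq})$, so

$$\frac{\hat r}{\bar r}\sim\frac{\hat\alpha\lambda_s\mathcal E_s^2}{4\tau_s^2\sigma_1^2}\,\frac1{\sqrt{2Di\omega}}. \tag{9}$$

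For the infinite cable with $s=e$ this is the main result of [8], their Eq. (17).

Other morphologies give other laws. A lumped soma of capacitance $m_0$ at $o$ has $Z(q)\sim1/(m_0q)$, so both terms in Eq. (8) are of order $1/\omega$. A semi-infinite cable of radius proportional to $x^n$, with $-1<n<1/2$, has $m\propto x^ndx$ and $L\propto x^{-n}\partial_xx^{2n}\partial_x$. Scaling gives $p_t(0,0)\propto t^{-(1+n)/(2-n)}$, so at its sealed end the response decays as $(i\omega)^{-(1-2n)/(2-n)}$. This exponent takes every value in $(0,1)$.

The mechanism behind Eq. (9) suggests where it should fail. A nearby event of age $t$ changes $\dot V$ by about $\lambda_s\mathcal E_s/(\tau_s\sqrt{4\pi Dt})$. The Gaussian model treats this change as small compared with $\sigma_1$, which is false for $t<1/(2\omega_s)$, where

$$\omega_s=\frac{2\pi D\tau_s^2\sigma_1^2}{\lambda_s^2\mathcal E_s^2}. \tag{10}$$

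The next two theorems, proved in Appendices B and C, make this precise.

**Theorem 2 (shot-noise model, any amplitude).** *On the infinite cable or a finite tree of cylinders, the threshold-averaged rate (5) has a linear response, and*

$$\lim_{\omega\to\infty}i\omega\,\hat r=\frac{\hat\alpha}{\tau_s}\big\langle\rho(V)\,(E_s-V)_+\big\rangle, \tag{11}$$

*where the average is taken in the steady state.*

Suppose $E_i<E_\ell<E_e$ and $\bar r>0$. The limit is then positive for excitation and zero for inhibition. By contrast, Eq. (9) has a positive coefficient for both, and keeps its form when averaged over $\rho$. The change of exponent is therefore not caused by the threshold average.

To connect the two laws, we let the amplitudes tend to zero at fixed mean conductance, keeping the thresholds on the scale of the fluctuations:

$$\lambda_s=\varepsilon^2\ell_s\quad(s=e,i),\qquad\rho(\theta)=\varepsilon^{-1}f\big((\theta-\bar V)/\varepsilon\big). \tag{12}$$

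Then $\sigma_0,\sigma_1\propto\varepsilon$ and $\omega_s\propto\varepsilon^{-2}$. Let $v_{\rm th}$ be the mean of $\theta-\bar V$ under the weight $\rho(\theta)e^{-(\theta-\bar V)^2/2\sigma_0^2}$. Let $\hat V=\hat\alpha\tau_v\mathcal E_s/[(1+i\omega\tau_s)(1+i\omega\tau_v)]$ be the modulation of the mean voltage in the Gaussian model.

**Theorem 3 (shot-noise model, crossover).** *In the setting of Theorem 2, let $\varepsilon\to0$ in Eq. (12). Then*

$$\frac{\hat r}{\bar r}=\left(\frac{v_{\rm th}}{\sigma_0^2}+\sqrt{\frac\pi2}\,\frac{i\omega}{\sigma_1}\right)\hat V+\sqrt{\frac\pi2}\,\frac{\hat\alpha|\mathcal E_s|}{\sigma_1\,i\omega\tau_s}\Big[\mathcal F\big(\sqrt{i\omega/\omega_s}\big)+o(1)\Big], \tag{13}$$

*where the $o(1)$ is uniform in $\omega>0$ and*

$$\mathcal F(q)=1-\frac1{q\sqrt\pi}\int_{-\infty}^\infty\Big(1-e^{-qe^{-\xi^2}}\Big)d\xi=\sum_{n\ge2}\frac{(-1)^nq^{n-1}}{n!\sqrt n}. \tag{14}$$

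*On the ray $\arg q=\pi/4$ one has $|\mathcal F|\le1$, and $\mathcal F\to1$ as $|q|\to\infty$.*

Keeping only the first term, $q/(2\sqrt2)$, of the series turns the $\mathcal F$ term of Eq. (13) into exactly Eq. (9). This truncation would overtake the high-frequency contribution of $i\omega\hat V$ at $\omega=8\omega_s$, whereas the full function never does. For $\omega\gg\omega_s$ the $\mathcal F$ term doubles that contribution if $\mathcal E_s>0$ and cancels it if $\mathcal E_s<0$. The integral in Eq. (14) is known in spectroscopy as the curve of growth of a Doppler line.

## V. Discussion

The $1/\sqrt{i\omega}$ law reflects the impedance of a cylinder at the trigger point. In the shot-noise model at small amplitude it appears as a correction to the mean-driven response for $\omega\ll\omega_s$. At higher frequencies the enhancement of the excitatory response saturates at a factor of two.

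For the parameters of Fig. 1 of [8], with $E_e=0$ and $E_i=-80$ mV, Eqs. (6) and (10) give $\sigma_1^2\approx0.51\ (\mathrm{mV/ms})^2$ and $\omega_e/2\pi\approx5$ Hz. If that drive is read as Poisson input, its amplitudes are too large for Theorem 3 to be relied on quantitatively. Theorem 2 still applies.

Several restrictions remain. Theorems 2 and 3 allow arbitrarily narrow threshold distributions, but they have not been proved for a single sharp threshold or with a lumped soma. All three theorems assume a uniform passive membrane and uniform drive. As in [8], they concern upcrossings and include no reset or spike-generating current.

## APPENDIX A. Gaussian model

Here and below $C$ and $c$ are positive constants that may change from line to line. For a Gaussian voltage, Rice's formula reads [2,8]

$$r=\frac{\Sigma}{2\pi\sqrt{\langle v^2\rangle}}\,e^{-(V_{\rm th}-\langle V\rangle)^2/2\langle v^2\rangle}\Big(e^{-\beta^2}+\sqrt\pi\beta\,[1+\mathrm{erf}\,\beta]\Big), \tag{A1}$$

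where

$$\Sigma^2=\langle\dot v^2\rangle-\frac{\langle v\dot v\rangle^2}{\langle v^2\rangle},\qquad \sqrt2\,\Sigma\beta=\langle\dot V\rangle+(V_{\rm th}-\langle V\rangle)\frac{\langle v\dot v\rangle}{\langle v^2\rangle}.$$

### Steady state: Gaussian model

Let $\mathcal A=1/\tau_v-L$. The spectral theorem gives a positive measure $\Pi$ on $[1/\tau_v,\infty)$ such that

$$Z(q)=\int\frac{\Pi(d\mu)}{q+\mu},\qquad\int\varphi_1(\mathcal A)(o,y)\,\varphi_2(\mathcal A)(o,y)\,m(dy)=\int\varphi_1\varphi_2\,d\Pi.$$

By dominated convergence, $Z(i\omega/2)\to0$. The postsynaptic potential of mode $\mu$ is

$$k(T)=\int_0^Te^{-\mu(T-u)-u/\tau_s}du\le Ce^{-cT}/\mu,\qquad\dot k=e^{-\mu T}-k/\tau_s.$$

The Laplace transforms of $e^{-\mu T}k$, $k^2$ and $k\dot k$ are respectively

$$J=\frac1{(q+2\mu)(q+\mu+1/\tau_s)},\qquad\frac{2J}{q+2/\tau_s},\qquad\frac{qJ}{q+2/\tau_s}. \tag{A2}$$

At $q=0$ they give

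$$\int k^2dT=\frac{\tau_s^2}2\left(\frac1\mu-\frac1{\mu+1/\tau_s}\right),\qquad\int\dot k^2dT=\frac1{2(\mu+1/\tau_s)}.$$

Multiplying by $\bar\alpha_s\lambda_s\mathcal E_s^2/\tau_s^2$, integrating against $\Pi$ and summing over $s$ yields Eq. (6).

### High-frequency asymptotics: Gaussian model

*Deterministic components.* We have $\mathcal H=1/\tau_v+\dot B$, where

$$B=\mathrm{Re}\frac{\hat\alpha e^{i\omega t}}{i\omega(1+i\omega\tau_s)}=O(\hat\alpha\omega^{-2}),\qquad\dot B=\frac{\hat\alpha\sin\omega t}{\omega\tau_s}+O(\hat\alpha\omega^{-2}).$$

The bounded function $\chi=e^B(\langle V\rangle-\bar V)-\mathcal E_s(e^B-1)$ obeys $\tau_v\dot\chi=-\chi-\mathcal E_s(e^B-1)$. Hence

$$\langle V\rangle-\bar V=O(\hat\alpha\omega^{-2}),\qquad\langle\dot V\rangle=\mathcal E_s\dot B+O(\hat\alpha\omega^{-2}).$$

*Fluctuating components.* The field $\psi=e^Bv$ obeys

$$\partial_t\psi=-\mathcal A\psi+\sum_{s'}(\mathcal E_{s'}+\gamma_{s'})h_{s'},$$

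with $\gamma_{s'}=O(\hat\alpha\omega^{-2})$ and $\dot\gamma_{s'}=O(\hat\alpha\omega^{-1})$. Drop the type index for a moment. Noise injected at $t'=t-T$ enters mode $\mu$ with weight $\tau^{-1}\sqrt{\lambda\alpha(t')}\,(\mathcal Ek+\varphi)$, where

$$\varphi=\int_{t'}^te^{-\mu(t-u)}\gamma(u)e^{-(u-t')/\tau}du.$$

Clearly $|\varphi|\le C\hat\alpha\omega^{-2}k$. Its derivative has the two forms

$$\partial_t\varphi=\gamma(t)e^{-T/\tau}-\mu\varphi=\gamma(t')e^{-\mu T}+\int_{t'}^te^{-\mu(t-u)}(\dot\gamma-\gamma/\tau)e^{-(u-t')/\tau}du.$$

Using the first for $\mu\le\omega$ and the second for $\mu>\omega$ gives $\int|\partial_t\varphi|^2dT\le C\hat\alpha^2\omega^{-3}/\mu$. Since $Z(0)<\infty$, the $\varphi$ terms contribute $O(\hat\alpha\omega^{-3/2})$ in root mean square to $\psi(o,t)$ and $\dot\psi(o,t)$.

The remaining terms shift $\langle\psi^2\rangle$, $\langle\psi\dot\psi\rangle$ and $\langle\dot\psi^2\rangle$ from their steady-state values by

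$$\frac{\hat\alpha\lambda_s\mathcal E_s^2}{\tau_s^2}\,\mathrm{Re}\left[e^{i\omega t}\int\Pi(d\mu)\int_0^\infty e^{-i\omega T}\{k^2,\;k\dot k,\;\dot k^2\}\,dT\right].$$

At $q=i\omega$ each transform in Eq. (A2) is $O((\omega+\mu)^{-2})$, and

$$\int\frac{\Pi(d\mu)}{(\omega+\mu)^2}\le\frac C\omega\,|\mathrm{Im}\,Z(i\omega/2)|.$$

The only other contribution is the term $e^{-2\mu T}$ of $\dot k^2$, whose double integral is $Z(i\omega/2)/2$. Thus, up to $O(\hat\alpha\Delta)$,

$$\langle\psi^2\rangle=\sigma_0^2,\qquad\langle\psi\dot\psi\rangle=0,\qquad\langle\dot\psi^2\rangle=\sigma_1^2+\frac{\hat\alpha\lambda_s\mathcal E_s^2}{2\tau_s^2}\mathrm{Re}\big[Z(i\omega/2)e^{i\omega t}\big].$$

*Upcrossing rate.* To the same accuracy, $\langle v^2\rangle=\sigma_0^2$, $\Sigma^2=\langle\dot\psi^2\rangle$ and $\langle v\dot v\rangle/\langle v^2\rangle=-\dot B$. Therefore $\beta=\dot B(E_s-V_{\rm th})/(\sqrt2\sigma_1)+O(\hat\alpha\Delta)$. Equation (A1) becomes $r/\bar r=\Sigma/\sigma_1+\sqrt\pi\beta+O(\hat\alpha\Delta)$, which is Eq. (7). Taking the term linear in $\hat\alpha$ gives Eq. (8). ∎

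## APPENDIX B. Shot-noise model: voltage estimates

We use the scaling (12) with $0<\varepsilon\le1$; Theorem 2 is the case $\varepsilon=1$. Constants do not depend on $\varepsilon$. We write $\|\cdot\|_2$ for the root mean square and $\mathbf o=(o,0)$ for the observation point. Distance along the tree is $d$, and $|\zeta-\zeta'|$ is the sum of the spatial and temporal distances between space-time points.

### Green's functions

Let $Q$ denote any causal kernel of the form

$$Q_t(x,y)=Ct^{-1/2}e^{-ct-cd(x,y)^2/t}\qquad(t>0).$$

Its constants may change from the left side of an inequality to the right, so positive powers of $t$ and of $d/\sqrt t$ can be absorbed in it. We abbreviate $Q_t=Q_t(o,y)$ and $Q(\zeta)=Q(\mathbf o,\zeta)$. For $n>0$, $\int Q_t^n\,dm\le Ct^{(1-n)/2}e^{-ct}$.

Put $p^0_t(d)=(4\pi Dt)^{-1/2}e^{-d^2/4Dt}$. Two standard facts are needed:

$$e^{-\alpha_\ell t}\big(p_t+\sqrt t\,|\partial_xp_t|+t|\partial_tp_t|\big)(x,y)\le Q_t(x,y), \tag{B1}$$

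$$\partial_t^j\big[p_t(o,y)-p^0_t(d(o,y))\big]=O(e^{-c/t})\qquad(t\le1,\ j=0,1). \tag{B2}$$

On the cable $p=p^0$. On a finite tree, $p_t(x,y)$ is a sum over trips from $x$ to $y$ of $p_t^0(\text{trip length})$ times a product of bounded node factors [15]. The number and coefficients of the trips grow at most exponentially with their length, which gives both facts for $t\le1$. For $t\ge1$, Eq. (B1) follows from the eigenfunction expansion.

Let $N$ be the steady-state process of events $z=(x_z,t_z,\text{type})$ and $\nu$ its intensity. An event of type $s$ has conductance $g_z(u)=(\lambda_s/\tau_s)e^{-(u-t_z)/\tau_s}\mathbf 1_{u\ge t_z}$. Define the space-time measures

$$M_z=\delta_{x_z}\otimes g_z(u)\,du,\qquad\dot M_z=\delta_{x_z}\otimes dg_z(u),$$

where $dg_z$ includes the jump at $t_z$. Their sums over events of type $s$ are $M_s$ and $\dot M_s$, and over all events $M$ and $\dot M$. Put $\tilde M=M-\langle M\rangle$, and likewise $\tilde M_s$. Note that $\langle\dot M_s\rangle=0$ and $\langle|\dot M|\rangle\le C\langle M\rangle$. A product such as $QMQ$ means integration of the middle space-time variable against $M$.

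With $w_z=\varepsilon^2e^{-c|z-\mathbf o|}$, we have for $n=1,2$

$$(QM_{z_1}Q\cdots M_{z_n}Q)(\mathbf o;y,-t)\le w_{z_1}\cdots w_{z_n}\,t^{n/2}Q_t. \tag{B3}$$

To see this, let the links of the chain have lengths $d_j$ and durations $u_j$. Then $\sum d_j^2/u_j\ge(\sum d_j)^2/t$, and $\sum d_j$ is at least the distance from $o$ to any point of the chain. Also $d^2/t+t\ge2d$, and $g_z\le C\varepsilon^2e^{c(t-|t_z|)}$ on $[-t,0]$ for any small $c$. Finally, the time integral of $\prod u_j^{-1/2}$ is $Ct^{(n-1)/2}$.

Direct integration also gives

$$(QM_z1)(\mathbf o)\le\varepsilon^2|t_z|Q(z),\qquad(Q|\dot M_z|1)(\mathbf o)\le\varepsilon^2Q(z). \tag{B4}$$

Both $w_z$ and $\varepsilon^2Q(z)$ have $\nu$-integral at most $C$, and $L^2(\nu)$ norm $\|\cdot\|_\nu$ at most $C\varepsilon$. Apart from Eq. (B2), all these bounds hold uniformly over observation points.

### Pathwise solution

Let $K$ be the Green's function of Eq. (1). By the Feynman–Kac formula, it is the density of the diffusion generated by $L$, killed at rate $\alpha_\ell$ and at rate $g_z$ per unit local time at each $x_z$. Hence $0\le K\le Q$. The voltage is the average of $E_\ell,E_e,E_i$ over the cause of killing, so it is bounded.

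For any two sets of conductances, Duhamel's formula gives

$$K^*-K=-K(M^*-M)K^*,\qquad V^*-V=\sum_sK(M^*_s-M_s)(E_s-V^*). \tag{B5}$$

The mean conductances have Green's function $G$ and voltage $\bar V$.

Almost surely $\sum_zw_z<\infty$ and no event lies at $o$. Equations (B3)–(B5) then show that $V$ is continuous and that $K$ is continuous between distinct times. Apply Eq. (B5) to a time shift of all the conductances and let the shift tend to zero. This gives, at $o$,

$$\dot V=\sum_sK\dot M_s(E_s-V). \tag{B6}$$

The right side is locally bounded in time, so $V(o,\cdot)$ is locally Lipschitz and Eq. (5) is justified.

A superscript $z$ will mean that the event $z$ has been added to $N$. For every configuration, Eq. (B5) gives

$$|K^z-K|\le QM_zQ,\qquad|V^z-V|\le QM_z1. \tag{B7}$$

Since $(QM_z1)(\zeta)\le C\varepsilon^2e^{-c|\zeta-z|}$, it follows that

$$|K^z-K|(\mathbf o,\zeta)+Q(\zeta)\,|V^z-V|(\zeta)\le w_zQ(\zeta). \tag{B8}$$

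### Steady state: shot-noise model

Put $X=(V(\mathbf o)-\bar V)/\varepsilon$, $Y=\dot V(\mathbf o)/\varepsilon$ and $\varsigma=\sigma_1/\varepsilon$.

**Lemma 1.** *Everywhere, $\|K-G\|_2\le\varepsilon Q$ and $\|V-\bar V\|_2\le C\varepsilon$, and the same holds with up to three events added. As $\varepsilon\to0$, $(X,Y)$ converges in law to independent centred normal variables $(X_0,Y_0)$ with standard deviations $\sigma_0/\varepsilon$ and $\varsigma$. Moreover $\|Y\|_2\le C$ and*

$$P(|Y|\le\delta)\le C(\delta+\sqrt\varepsilon). \tag{B9}$$

*Proof.* For $\phi(z)=\phi(z,N)$ in $L^1\cap L^2(P\otimes\nu)$, the Kabanov–Skorohod inequality [14, Sec. 5] states that

$$\Big\|\sum_{z\in N}\phi(z,N\setminus z)-\int\phi\,d\nu\Big\|_2^2\le\int\|\phi(z)\|_2^2\,\nu(dz)+\iint\|\phi(z)^{z'}-\phi(z)\|_2^2\,\nu(dz)\nu(dz').$$

Let $A$ be a random space-time function, let $\Lambda_z$ be $M_z$ or $\dot M_z$ for events of one type, and put $\Lambda=\sum_z\Lambda_z$. Suppose that $\phi(z)=\int A^zd\Lambda_z$ has $\|\phi(z)\|_2\le b_1(z)$. Suppose also that $\int|A^{z'}-A|\,d|\Lambda_z|\le b_2(z)w_{z'}$ for every configuration. Then $\int\phi\,d\nu$ differs from $\int A\,d\langle\Lambda\rangle$ by at most $\|b_2\|_\nu\|w\|_\nu$, so

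$$\Big\|\int A\,d(\Lambda-\langle\Lambda\rangle)\Big\|_2\le\|b_1\|_\nu+C\varepsilon\|b_2\|_\nu. \tag{B10}$$

For $K-G=-G\tilde MK$, Eqs. (B3) and (B7) allow $b_1=b_2=w_zQ_t$. For $V-\bar V=\sum_sG\tilde M_s(E_s-V)$, Eqs. (B4) and (B8) allow $b_1=b_2=\varepsilon^2Q(z)$. This proves the first two bounds. Equation (B7) covers added events.

Now put $v=\sum_s\mathcal E_sG\tilde M_s1$ and $\dot v=\sum_s\mathcal E_sG\dot M_s1$, both at $\mathbf o$. The differences $V-\bar V-v$ and $\dot V-\dot v$ are sums of terms of the form (B10), with

$$A=G(\mathbf o,\cdot)(\bar V-V)\qquad\text{and}\qquad A=K(\mathbf o,\cdot)(E_s-V)-G(\mathbf o,\cdot)\mathcal E_s$$

respectively. The bounds just proved allow $b_1=\varepsilon^3Q(z)$, and Eq. (B8) allows $b_2=\varepsilon^2Q(z)$. Both differences are therefore $O(\varepsilon^2)$ in root mean square.

The pair $(v,\dot v)/\varepsilon$ is a compensated Poisson integral with kernel bounded by $\varepsilon Q(z)$. By Campbell's theorem its components are uncorrelated, with variances $\sigma_0^2/\varepsilon^2$ and $\varsigma^2$. Since $\int(\varepsilon Q)^{5/2}d\nu\le C\sqrt\varepsilon$, Lyapunov's theorem gives the normal limit. The Berry–Esseen theorem with moments of order $5/2$ bounds the Kolmogorov distance between $\dot v/\varepsilon$ and $Y_0$ by $C\sqrt\varepsilon$. Together with $P(|Y-\dot v/\varepsilon|>\sqrt\varepsilon)\le C\varepsilon$, this gives Eq. (B9). ∎

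### Response to a single event

From now on $z$ is an added event of the modulated type $s$ at $(y,-t)$, with $y\neq o$. For $0<u\le t$ write $K_u=K^z(\mathbf o;y,-u)$ and $G_u=G_u(o,y)$. Let $\dot K_u$ be the derivative of $K_u$ with respect to the observation time.

**Lemma 2.** *The derivative $\dot K_u$ exists, and $\langle|\dot K_u-\partial_uG_u|\rangle\le\varepsilon u^{-1/2}Q_u$.*

*Proof.* In this proof $K$ and $M$ include the event $z$. Stretch time about $-u$ by $u'\mapsto-u+\eta(u'+u)$, and mark the pulled-back kernels and measures by $\eta$. The identities $K=G(1-\tilde MK)$ and $K_\eta=(1-K_\eta\tilde M_\eta)G_\eta$ imply

$$K_\eta-K=(1-K_\eta\tilde M_\eta)(G_\eta-G)(1-\tilde MK)-K_\eta(\tilde M_\eta-\tilde M)K.$$

Divide by $\eta-1$ and let $\eta\to1$. With $G'_u=u\partial_uG_u$, which satisfies $|G'|\le Q$, the result is

$$u\dot K_u=(1-K\tilde M)G'(1-\tilde MK)-K\big(\tilde M+(u'+u)\dot M\big)K, \tag{B11}$$

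evaluated at $(\mathbf o;y,-u)$.

By Eq. (B3), an event $z'$ contributes at most $w_{z'}\sqrt u\,Q_u$ to a term containing one measure. The exception is the jump of $g_{z'}$, which enters only if $-u<t_{z'}<0$. It contributes at most

$$\varepsilon^2Q(z')\,(t_{z'}+u)\,Q(z';y,-u)\le\varepsilon^2Q(z')\,uQ_u.$$

A pair of events contributes at most $w_{z'}w_{z''}uQ_u$ to the term containing two measures. These summable bounds, with the continuity of $K$, justify the limit. They also bound $|\dot K_u|$ by an almost surely finite multiple of $u^{-1}Q_u$, locally uniformly in the observation time.

Subtract $G'_u$ from Eq. (B11). The remainder is estimated in three steps.

1. The jump of $g_z$ does not enter, so the terms in which a measure is that of $z$ have mean modulus at most $\varepsilon^2\sqrt u\,Q_u$.

2. In the other terms, replace each $K$ by $G$. Mecke's formula states that $\langle\sum_{z'\in N}\phi(z',N)\rangle=\int\langle\phi(z')^{z'}\rangle\nu(dz')$. Applying it at most twice, with Lemma 1, bounds the mean error by $\varepsilon\sqrt u\,Q_u$.

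3. What remains has deterministic kernels. The single compensated integrals have root mean square at most $\varepsilon\sqrt u\,Q_u$. The double compensated integral and its diagonal sum have mean modulus at most $\|w\|_\nu^2\,uQ_u$.

Dividing by $u$ completes the proof. ∎

Let $a=\ell_s/\tau_s$ and $W_u=E_s-V^z(y,-u)$. Shifting only $g_z$ in Eq. (B5) shows that the derivative of $X^z$ with respect to the age $t$ is $\varepsilon aU$, where

$$U=K_tW_t-\frac1{\tau_s}\int_0^tK_uW_ue^{-(t-u)/\tau_s}du. \tag{B12}$$

The pathwise bound in the last proof allows differentiation in the observation time. Hence $Y^z$ is locally absolutely continuous in $t$, with derivative $\varepsilon a\dot U$, where $\dot U$ is Eq. (B12) with $\dot K$ in place of $K$.

Put $W=E_s-V(\mathbf o)$ and $k_t=\int_0^tG_ue^{-(t-u)/\tau_s}du$. Then $\dot k_t=G_t-k_t/\tau_s$ and $\ddot k_t=\partial_tG_t-\dot k_t/\tau_s$.

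**Lemma 3.** *The following bounds hold:*

$$|U|\le Q_t,\qquad|X^z-X|\le\varepsilon tQ_t,\qquad\langle|Y^z-Y-\varepsilon aU|\rangle\le\varepsilon tQ_t, \tag{B13}$$

$$\langle|U-W\dot k_t|\rangle\le t^{1/4}Q_t,\qquad\int\langle|\dot U-W\ddot k_t|\rangle\,m(dy)\le Ct^{-3/4}e^{-ct}. \tag{B14}$$

*For fixed $t$, both left sides in Eq. (B14) tend to zero with $\varepsilon$.*

*Proof.* The first two bounds follow from Eqs. (B4) and (B7). In Eq. (B6) for $\dot V^z$, the term belonging to $z$ is $\varepsilon^2aU$. By Eq. (B7), the other terms change by at most $QM_zQ|\dot M|1+Q|\dot M|QM_z1$. The mean of this is at most $QM_z1\le\varepsilon^2tQ_t$, because $Q\langle M\rangle1\le C$ and $Q\langle M\rangle Q\le Q$. This proves Eq. (B13).

Next, with $h=d(o,y)+\sqrt u$, we claim that

$$\langle|W_u-W^z|\rangle\le C\min(\varepsilon,\sqrt h). \tag{B15}$$

The bound $C\varepsilon$ is Lemma 1. For the other, use $V^z-\bar V=\sum_{s'}G\tilde M^z_{s'}(E_{s'}-V^z)$ and the boundedness of $V^z$. By Eq. (B1), the function $G_{T+u}(o,\cdot)-G_T(y,\cdot)$ has both supremum norm and $L^1(m)$ norm at most

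$$CT^{-1/2}e^{-cT}\min(1,h/\sqrt T)\le C\sqrt h\,T^{-3/4}e^{-cT}.$$

The supremum norm controls $M_z$, and the $L^1$ norm controls the mean of $|\tilde M|$. Integrating over $T$ gives $C\sqrt h$. The time interval $(-u,0)$ adds at most $Cu^{1/4}$, which proves the claim.

Equations (B3) and (B5) give $\langle|K_u-G_u|\rangle\le\sqrt u\,Q_u$. With Lemma 2 and Eq. (B15), it follows that

$$\langle|K_uW_u-G_uW^z|\rangle\le u^{1/4}Q_u,\qquad\langle|\dot K_uW_u-\partial_uG_u\,W^z|\rangle\le u^{-3/4}Q_u.$$

Both left sides tend to zero with $\varepsilon$, by Lemmas 1 and 2. Substituting $G_uW^z$ in $U$ gives $W^z\dot k_t$. Substituting $\partial_uG_uW^z$ in $\dot U$ and integrating by parts gives $W^z\ddot k_t$. Finally $|W^z-W|\le C\varepsilon^2\sqrt t$. Equation (B14) follows, and dominated convergence gives the limits. ∎

## APPENDIX C. Shot-noise model: upcrossing-rate response

### Linear response of the upcrossing rate

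Equation (5) reads $r=\langle F\rangle$ with $F=f(X)Y_+$. By Eqs. (B4) and (B6), $F$ is bounded by the square-integrable sum $\varepsilon\sum_{z'\in N}Q(z')$. Consider the intensity $(1+\eta b)\nu$, where $|b|\le1$ and $|\eta|<1$. When $b$ has support of finite measure, the Poisson perturbation formula [13] states that

$$\frac d{d\eta}\langle F\rangle_\eta=\int\langle F^z-F\rangle_\eta\,b(z)\,\nu(dz).$$

To remove the support condition, realise all these processes as thinnings of one process of intensity $2\nu$. By Eqs. (B5) and (B6), $F$ and $F^z$ are continuous under local convergence of its subconfigurations. The proof of Eq. (B13) bounds $|F^z-F|$ for all subconfigurations at once, by a variable whose mean is at most $Q(z)$. Dominated convergence therefore extends the formula, integrated over $\eta$, to sinusoidal $b$, and shows that its right side is continuous in $\eta$. Thus

$$\hat r=\frac{\hat\alpha}{\varepsilon\tau_s}\int_0^\infty e^{-i\omega t}\kappa(t)\,dt,\qquad\kappa(t)=\frac1{\varepsilon a}\int\langle F^z-F\rangle\,m(dy), \tag{C1}$$

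with $|\kappa|\le Ce^{-ct}$. By Lemma 3 and Fubini's theorem, $\kappa$ is locally absolutely continuous on $(0,\infty)$. Writing $\Theta(x)=\mathbf 1_{x>0}$,

$$\kappa'(t)=\int\big\langle f'(X^z)\,Y^z_+\,U+f(X^z)\,\Theta(Y^z)\,\dot U\big\rangle\,m(dy). \tag{C2}$$

### High-frequency asymptotics: shot-noise model

*Initial value of the kernel.* Write $p^0_t=p_t^0(d(o,y))$. For $t\le1$, Lemma 3 and Eq. (B2) give

$$\langle|Y^z-Y-\varepsilon aWp^0_t|\rangle\le\varepsilon t^{1/4}Q_t. \tag{C3}$$

In Eq. (C1) we may therefore replace $X^z$ by $X$ and $Y^z$ by $Y+\varepsilon aWp_t^0$, changing $\kappa$ by $O(t^{1/4})$. For real $x$ we have $|(Y+x)_+-Y_+-x_+|\le\sqrt{|Yx|}$. Also $\int\sqrt{p_t^0}\,dm\to0$ and $\int p_t^0\,dm\to1$ as $t\to0$. Hence

$$\kappa(0+)=\langle f(X)W_+\rangle. \tag{C4}$$

*Variation of the kernel.* Define $I(t)=0$ for $t>1$, and for $t\le1$

$$I(t)=\int\partial_tp_t(o,y)\,\big\langle f(X)\,W\,[\Theta(Y^z)-\Theta(Y)]\big\rangle\,m(dy). \tag{C5}$$

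We claim that

$$|\kappa'(t)-I(t)|\le Ct^{-3/4}e^{-ct},\qquad|I(t)|\le\frac Ct\min\left(\frac t{\varepsilon^2},\frac{\varepsilon^2}t\right)^c. \tag{C6}$$

The first term of Eq. (C2) is at most $\int Q_t(1+\varepsilon Q_t)\,dm\le Ct^{-1/2}e^{-ct}$ in modulus. In the second, Lemma 3 allows $\dot U$ to be replaced by $W\ddot k_t$ and $f(X^z)$ by $f(X)$ within the stated error. For $t>1$ what remains is $O(e^{-ct})$. For $t\le1$ we use $|\ddot k_t-\partial_tp_t|\le Q_t$. The term $\Theta(Y)$ in Eq. (C5) contributes nothing, because $\int\partial_tp_t\,dm=0$. This proves the first bound.

For $\varepsilon^2\le t\le1$, Eqs. (B9) and (B13) give

$$P\big(\Theta(Y^z)\ne\Theta(Y)\big)\le C(\delta+\sqrt\varepsilon)+\frac{C\varepsilon}{\delta\sqrt t}.$$

Choose $\delta=(\varepsilon^2/t)^{1/4}$ and use $\int|\partial_tp_t|\,dm\le C/t$. This proves the second bound in this range.

For $t\le\varepsilon^2$, replace $\Theta(Y)$ by $\Theta(W)$ in Eq. (C5), which again changes nothing. If $\Theta(Y^z)\ne\Theta(W)$, then $\varepsilon a|W|p^0_t\le|Y^z-\varepsilon aWp^0_t|$. By Eq. (C3), the right side has mean at most $C(1+\varepsilon t^{-1/4})$. Therefore

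$$\big\langle|W|\,|\Theta(Y^z)-\Theta(W)|\big\rangle\le C\min\Big(1,\;(t/\varepsilon^2)^{1/4}e^{d(o,y)^2/4Dt}\Big).$$

Now use $\min(1,x)\le x^c$, with $c$ small enough for the Gaussian factor in $|\partial_tp_t|\le Q_t/t$ to absorb the growing exponential. This completes the proof of Eq. (C6).

*Proof of Theorem 2.* By Eq. (C6), $\kappa'$ is integrable on $(0,\infty)$. Integrating Eq. (C1) by parts gives

$$\frac{\varepsilon\tau_s}{\hat\alpha}\,i\omega\hat r=\kappa(0+)+\int_0^\infty e^{-i\omega t}\kappa'(t)\,dt. \tag{C7}$$

Take $\varepsilon=1$. The integral tends to zero by the Riemann–Lebesgue lemma, and Eq. (C4) gives Eq. (11). ∎

### Small-amplitude limit: shot-noise model

We now prove Theorem 3 by finding the $L^1$ limits of the two parts of $\kappa'$. Put $f_0=\langle f(X_0)\rangle>0$ and $f_1=\langle f'(X_0)\rangle$. By Lemma 1, $W\to\mathcal E_s$ and $\bar r\to f_0\varsigma/\sqrt{2\pi}$.

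*Times of order one.* Fix $t>0$. Then $I(t)\to0$ by Eq. (C6). Lemmas 1 and 3 allow passage to the limit in Eq. (C2), giving $\kappa'(t)\to\kappa_0'(t)$, where

$$\kappa_0=\mathcal E_s\left(\frac{f_1\varsigma}{\sqrt{2\pi}}\,\bar k+\frac{f_0}2\,\frac{d\bar k}{dt}\right),\qquad\bar k(t)=\int k_t\,dm=\int_0^te^{-u/\tau_v-(t-u)/\tau_s}du.$$

By Eq. (C6) and dominated convergence, $\kappa'-I\to\kappa_0'$ in $L^1(0,\infty)$. Moreover, by Eq. (C4),

$$\kappa(0+)\to f_0(\mathcal E_s)_+=\kappa_0(0)+\tfrac12f_0|\mathcal E_s|. \tag{C8}$$

*Times of order $\varepsilon^2$.* Put $t=\varepsilon^2T$ and $d(o,y)=\varepsilon|x|$. By Eq. (C3), $Y^z-Y\to a\mathcal E_sp^0_T(x)$ in mean. Lemma 1 and Eq. (B2) then give

$$\varepsilon^2I(\varepsilon^2T)\to I_0(T)=\frac{f_0|\mathcal E_s|}2\int_{-\infty}^\infty\partial_Tp^0_T(x)\;\mathrm{erf}\!\left(\frac{a|\mathcal E_s|p^0_T(x)}{\sqrt2\,\varsigma}\right)dx.$$

By Eq. (C6), this convergence also holds in $L^1(dT)$.

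Let $\Psi(x)=\int_0^x\mathrm{erf}(x'/\sqrt2)\,dx'$. Substitute $x=\sqrt{4DT}\,\xi$ and $u=\varepsilon^2\omega_sT$, noting that $\varepsilon^2\omega_s$ is independent of $\varepsilon$. Then $I_0\,dT=\frac12f_0|\mathcal E_s|\,S'(u)\,du$, where

$$S(u)=\sqrt{\frac{2u}\pi}\int_{-\infty}^\infty\Psi\!\left(\frac{e^{-\xi^2}}{\sqrt{2u}}\right)d\xi.$$

Since $x\Psi'(x)-\Psi(x)=\sqrt{2/\pi}\,(1-e^{-x^2/2})$,

$$S'(u)=-\frac1{\pi\sqrt u}\int_{-\infty}^\infty\Big[1-\exp\big(-e^{-2\xi^2}/4u\big)\Big]d\xi.$$

For $b>0$ and $q=\sqrt{i\omega/\omega_s}$, a standard Laplace transform is

$$\int_0^\infty u^{-1/2}\big(1-e^{-b^2/4u}\big)e^{-q^2u}du=\frac{\sqrt\pi}{q}\big(1-e^{-bq}\big).$$

Taking $b=e^{-\xi^2}$ gives $\int_0^\infty S'(u)e^{-q^2u}du=\mathcal F(q)-1$.

*Combining the two time scales.* Convergence in $L^1$ implies uniform convergence of Fourier transforms. Equations (C7) and (C8) therefore give, uniformly in $\omega$,

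$$\frac{\varepsilon\tau_s}{\hat\alpha}\,i\omega\hat r=i\omega\int_0^\infty e^{-i\omega t}\kappa_0\,dt+\tfrac12f_0|\mathcal E_s|\,\mathcal F(q)+o(1).$$

The transform of $\bar k$ is $\tau_s\hat V/(\hat\alpha\mathcal E_s)$, and Gaussian integration by parts gives $f_1/(\varepsilon f_0)=v_{\rm th}/\sigma_0^2$. The right side is bounded uniformly in $\omega$, so division by $\bar r$ yields Eq. (13).

*Properties of $\mathcal F$.* The series in Eq. (14) follows by expanding the exponential. We can also write

$$\mathcal F(q)=\frac1{\sqrt\pi}\int_{-\infty}^\infty e^{-\xi^2}R\big(qe^{-\xi^2}\big)\,d\xi,\qquad R(b)=\int_0^1(1-e^{-bu})\,du.$$

For $b=(1+i)x$ with $x>0$,

$$|R(b)|^2\le\int_0^1|1-e^{-bu}|^2du=1+\frac{e^{-x}}x\,(\cos x-\sin x-\cosh x)\le1.$$

The last step holds because $\cos x-\sin x\le1$ on $[0,\pi]$ and $\cosh x>\sqrt2$ beyond. Hence $|\mathcal F|\le1$. Since $R\to1$ as $x\to\infty$, dominated convergence gives $\mathcal F\to1$. ∎
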